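# When Does Constant Bearing Pursuit Minimize the Peak Diameter of Dependent Reachable Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependent reachable set of a pursuer consists of the positions to which an evader can lead it at a given time. This paper asks how small that set can be kept by any nonanticipative strategy that guarantees point capture, for two constant-speed agents with evader-to-pursuer speed ratio $\mu<1$. Size is measured by the peak diameter over time. Constant bearing pursuit is proved to be exactly optimal for $\mu\ge 9/10$ in the plane, and for $\mu\ge 3/4$ in three or more dimensions. In the plane, a strategy with memory does strictly better for every $\mu\le 4/5$. Hence, for $3/4\le\mu\le 4/5$, constant bearing pursuit is optimal in space but not in the plane. In dimension $n$, the best possible peak diameter is shown to be of order $\mu^{1/(n-1)}$ times that of constant bearing pursuit. At every speed ratio, any improvement requires a capture time that depends discontinuously on the evader's control.

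## 1 Introduction

Reachable sets describe where a system may be at a future time. When one agent (the *dependent agent*) is committed to following another (the *independent agent*), its own reachable set is a poor description, because much of that set is never visited. Makkapati, Vechalapu, Comandur and Hutchinson [1] therefore introduced the *dependent reachable set* (DRS), which retains only the positions that the strategy produces before capture. For planar constant bearing pursuit, they showed that the DRS is a circular segment during an initial time interval. For later times, they gave an enclosing segment and a conjectured shape.

A small DRS means that the dependent agent's position can be predicted without knowing what the independent agent will do. This matters, for example, when a moving region of airspace must be reserved for an interceptor in advance. Sharpening the analysis of one strategy does not reveal how small the region can be made. This paper therefore minimizes over all strategies that guarantee capture. The quantity minimized is the peak diameter of the DRS, termed the *spread*. For constant bearing pursuit, the spread is the diameter $2R$ of the Apollonius circle.

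The closest earlier results concern the location of capture. The evader can reach every interior point of the Apollonius circle against any strategy, and constant bearing pursuit confines capture to the corresponding disk [2, 3]. Dorothy et al. [4] achieve confinement to any neighborhood of the disk using position feedback. These facts show that the *union over time* of the DRS has diameter at least $2R$. They do not bound the spread, since opposite sides of the circle may be visited at different times. A second related subject is guaranteed search for unseen evaders. McGee and Hedrick [5] designed sweeps for this task, and Francos and Bruckstein [6] proved an isoperimetric lower bound. Both ideas are adapted here to obtain estimates up to constant factors. The exact results need a different argument.

To the best of our knowledge, the DRS has not previously been optimized over strategies. With $\mu<1$ the speed ratio and $n\ge2$ the dimension, the contributions are the following.

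1. Every capturing strategy has spread at least $2R$ if $n=2$ and $\mu\ge 9/10$, or if $n\ge3$ and $\mu\ge3/4$ (Theorem 4.6). No continuity, symmetry or deadline is assumed.
2. For $n=2$ and every $\mu\le4/5$, a capturing strategy with spread strictly below $2R$ is constructed (Theorem 5.3).
3. The optimal spread lies between $\frac1{19}\mu^{1/(n-1)}\cdot 2R$ and $C_n\mu^{1/(n-1)}\cdot 2R$, where $C_n$ depends only on $n$ (Theorem 5.4).
4. For all $\mu$ and $n$, a capturing strategy with continuous capture time has spread at least $2R$ (Theorem 4.1).

Section 2 formulates the problem, and Section 3 collects the required facts about reachable sets. Section 4 proves the lower bounds. Section 5 constructs the strategies that improve on constant bearing pursuit. Section 6 states what remains open.

## 2 Problem Statement

Two agents, $I$ and $D$, move in $\mathbb R^n$, $n\ge2$, according to

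$$\dot{\mathbf x}_i(t)=\mathbf u_i(t),\qquad \|\mathbf u_i(t)\|=v_i,\qquad \mathbf x_D(0)=\mathbf 0,\quad \mathbf x_I(0)=a\mathbf e_1, \tag{1}$$

where $a>0$. The controls are piecewise continuous and right-continuous, and $\mathcal U_i$ is the set of controls of agent $i$. The first two coordinates of a point are written $x$ and $y$. The distance $\|\mathbf x_I-\mathbf x_D\|$ is called the *range*.

**Assumption 2.1.** The speed ratio $\mu=v_I/v_D$ satisfies $0<\mu<1$.

A *strategy* is a map $\sigma:\mathcal U_I\to\mathcal U_D$ that is nonanticipative [7]: if two controls agree on $[0,t)$, so do their images. This includes the well-posed feedback laws $f(\mathbf x_D,\mathbf x_I,\mathbf u_I)$ of [1], as well as laws with a clock or memory. The *capture time* $T(\mathbf u_I)$ is the first time at which the range is zero. A trajectory is *active* at times $t<T(\mathbf u_I)$. The strategy is *capturing* if $T(\mathbf u_I)<\infty$ for every $\mathbf u_I$.

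**Definition 2.2.** The DRS and the spread of a strategy $\sigma$ are

$$\mathcal D_\sigma(t)=\{\mathbf x_D(t):\ \mathbf u_I\in\mathcal U_I,\ t\le T(\mathbf u_I)\},\qquad W(\sigma)=\sup_{t\ge0}\operatorname{diam}\mathcal D_\sigma(t).$$

The instant of capture is included for convenience. Since trajectories are continuous, excluding it, as in [1], gives the same spread.

**Problem 2.3.** Determine $W^*=\inf W(\sigma)$ over all capturing strategies, and decide when constant bearing pursuit attains it.

To define constant bearing pursuit, let $\mathbf e$ be the unit vector along the line of sight (LOS) from $D$ to $I$. Let $\mathbf u_I^\perp$ be the component of $\mathbf u_I$ orthogonal to $\mathbf e$. The strategy $\sigma_{\rm CB}$ uses

$$\mathbf u_D=\mathbf u_I^\perp+\sqrt{v_D^2-\|\mathbf u_I^\perp\|^2}\;\mathbf e. \tag{2}$$

It keeps the LOS direction fixed and reduces the range at a rate of at least $v_D-v_I$.

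The *Apollonius ball* of a pair of positions is $\{\mathbf x:\|\mathbf x-\mathbf x_I\|\le\mu\|\mathbf x-\mathbf x_D\|\}$. Its center and radius are

$$\mathbf x_D+\frac{\mathbf x_I-\mathbf x_D}{1-\mu^2}\qquad\text{and}\qquad \frac{\mu\|\mathbf x_I-\mathbf x_D\|}{1-\mu^2}. \tag{3}$$

The initial ball is denoted by $\mathcal A$, and its radius by $R=\mu a/(1-\mu^2)$.

The ratio $W^*/2R$ does not depend on the units of length and time. From here on, these units are chosen so that

$$v_D=1,\qquad v_I=\mu,\qquad a=1-\mu^2.$$

Then $\mathcal A$ has center $\mathbf e_1$ and radius $R=\mu$. The closed unit ball is denoted by $\mathbb B$.

## 3 Reachable Sets

In any time $\Delta$, the independent agent can realize every displacement in $\mu\Delta\,\mathbb B$ by moving along a line and reversing at most once [1, Lemma 3.3]. The next two lemmas hold for every strategy. The second is classical [2].

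**Lemma 3.1.** If $\mathbf p\in\mathcal D_\sigma(t)$ and $\mathbf p'\in\mathcal D_\sigma(t')$, then $\|\mathbf p-\mathbf p'\|\le W(\sigma)+|t-t'|$.

*Proof.* Suppose $t\le t'$. At time $t$, the trajectory that leads to $\mathbf p'$ is in $\mathcal D_\sigma(t)$ and within $t'-t$ of $\mathbf p'$. ∎

**Lemma 3.2.** An independent agent that moves straight to $\mathbf q\in\partial\mathcal A$ arrives at time $\|\mathbf q\|$ and is not captured earlier.

*Proof.* The arrival time is $\|\mathbf q-a\mathbf e_1\|/\mu=\|\mathbf q\|$. At an earlier time $t$, the agent is in the interior of $\mathcal A$. Hence $\|\mathbf x_I(t)\|>t\ge\|\mathbf x_D(t)\|$. ∎

An enclosure of the constant bearing DRS is needed next. In the present units, the times $t_2$ and $t_c$ of [1] are $t_2=\sqrt a$ and $t_c=1+\mu$. Between them lies

$$t_*=\sqrt{1+\mu^2}.$$

For $0\le t\le t_c$, define

$$\xi(t)=\begin{cases}t\sqrt a,& t\le t_2,\\ (t^2+a)/2,& t\ge t_2,\end{cases}\qquad h(t)=\sqrt{t^2-\xi(t)^2},\qquad \mathcal S(t)=\{\mathbf x:\|\mathbf x\|\le t,\ x\ge\xi(t)\}.$$

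In the plane, $\mathcal S(t)$ is the segment of [1, Theorem 4.4] for $t\le t_2$, and that of [1, Hypothesis 4.7] afterward. Only one inclusion is used, and its proof is included.

**Lemma 3.3.** For $0\le t\le t_c$, the following hold.

1. $\mathcal D_{\sigma_{\rm CB}}(t)\subseteq\mathcal S(t)\subseteq\xi(t)\mathbf e_1+h(t)\mathbb B$.
2. $h(t)\le\mu$, with equality only at $t=t_*$.
3. $\mathcal S(t)\subseteq\mathcal A$ for $t\ge t_2$, and $\mathcal S(t)\subseteq\operatorname{conv}(\{\mathbf 0\}\cup\mathcal A)$ for all $t$.

Moreover, $W(\sigma_{\rm CB})=2R$.

*Proof.* By (2), $\dot x_D=\sqrt{a+\dot x_I^2}$. The triangle inequality for integrals gives

$$x_D(t)^2\ge at^2+(x_I(t)-a)^2.$$

In particular, $x_D\ge t\sqrt a$. If $t\ge t_2$ and capture has not occurred before $t$, then $x_I\ge x_D\ge a$. Thus $x_D^2\ge at^2+(x_D-a)^2$, which is $x_D\ge\xi(t)$. Every $\mathbf x\in\mathcal S(t)$ satisfies $\|\mathbf x-\xi\mathbf e_1\|^2\le t^2-\xi^2$. This proves part 1.

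For $t\le t_2$, we have $h=\mu t<\mu$. For $t\ge t_2$, we have $h^2=\mu^2-(\xi-1)^2$, and $\xi=1$ only at $t_*$. This proves part 2.

For $t\ge t_2$, every $\mathbf x\in\mathcal S(t)$ satisfies $\|\mathbf x-\mathbf e_1\|^2\le t^2-2\xi+1=\mu^2$. For $t\le t_2$, we have $\mathcal S(t)=(t/t_2)\mathcal S(t_2)$. This proves part 3.

Capture occurs by time $t_c$, so $W(\sigma_{\rm CB})\le2\mu$. The straight trajectories to $\mathbf e_1\pm\mu\mathbf e_2$ are not captured before $t_*$. At that time their dependent agents have $y=\pm\mu$, which gives equality. ∎

## 4 Lower Bounds for Dependent Reachable Sets

### 4.1 Strategies with Continuous Capture Time

The capture time is called *continuous* if $T(\mathbf u_k)\to T(\mathbf u)$ whenever $\mathbf u_k\to\mathbf u$ in $L^1$ on bounded intervals. In this case, the one-dimensional Borsuk–Ulam argument produces two simultaneous captures on opposite sides of $\mathcal A$.

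**Theorem 4.1.** For every $\mu$ and $n$, a capturing strategy with continuous capture time has $W(\sigma)\ge2R$.

*Proof.* For a unit vector $\mathbf w$, let $\mathbf u_{\mathbf w}$ take the independent agent straight to $\mathbf e_1+\mu\mathbf w$, and then in the direction $\mathbf w$ forever. The function $T(\mathbf u_{\mathbf w})-T(\mathbf u_{-\mathbf w})$ is continuous and odd on the unit sphere. Hence it vanishes at some $\mathbf w$. By Lemma 3.2, the two capture points are $\mathbf e_1\pm r_\pm\mathbf w$ with $r_\pm\ge\mu$. They belong to the same set $\mathcal D_\sigma(t)$. ∎

The theorem covers pure pursuit. More generally, it covers every feedback law that is locally Lipschitz away from capture and reduces the range at a rate of at least some $c>0$. Indeed, for $t<T(\mathbf u)$, Gronwall's inequality gives uniform convergence of the trajectories on $[0,t]$. All limit points of $T(\mathbf u_k)$ then lie between $t$ and $t+\|\mathbf x_I(t)-\mathbf x_D(t)\|/c$, and we let $t\uparrow T(\mathbf u)$.

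### 4.2 Nearly Optimal Strategies

Continuity is now dropped. The first step is a positive lower bound on $W^*$. It adapts the area argument of [6, Theorem 1] from a rigid sensor to a set that can change shape.

Let $\omega_n$ be the volume of $\mathbb B$. Three standard facts are used; see [8].

- If $J$ is compact and $\operatorname{vol}J\ge\omega_nr^n$, then $\operatorname{vol}(J+\eta\mathbb B)\ge\omega_n(r+\eta)^n$ (Brunn–Minkowski).
- A convex body of diameter at most $d$ has surface area at most $n\omega_n(d/2)^{n-1}$ (Cauchy's projection formula and the isodiametric inequality).
- The points of a convex body within $\eta$ of its boundary have volume at most $\eta$ times its surface area.

**Lemma 4.2.** Every capturing strategy satisfies

$$W(\sigma)\ge 2a\left(\frac{\mu}{1+\mu}\right)^{n/(n-1)}.$$

*Proof.* Suppose that $W=W(\sigma)$ is smaller. Choose $t_0<a/(1+\mu)$ close to this upper limit, and put $r=\mu t_0$. Then there are $\Delta'>\Delta>0$, with $\Delta$ small and $\Delta'/\Delta$ close to one, such that

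$$(\Delta'+\mu\Delta)(W/2+\Delta')^{n-1}\le\mu\Delta\, r^{n-1}. \tag{4}$$

Let $K_j$ be the closed convex hull of $\mathcal D_\sigma(t_0+j\Delta)$. Then $K_{j+1}\subseteq K_j+\Delta\mathbb B$. Define compact sets

$$J_0=a\mathbf e_1+r\mathbb B,\qquad J_{j+1}=\{\mathbf z\in J_j+\mu\Delta\mathbb B:\ \operatorname{dist}(\mathbf z,K_j)\ge\Delta'\},$$

where the distance to the empty set is infinite. Each $J_j$ is disjoint from $K_j$. For $j=0$, this follows from $K_0\subseteq t_0\mathbb B$, and for $j\ge1$ from $\Delta'>\Delta$.

Consider a point $\mathbf z$ that is removed from $J_j+\mu\Delta\mathbb B$. It lies in the convex body $K_j+\Delta'\mathbb B$, and it is within $\Delta'+\mu\Delta$ of the boundary of that body. Otherwise, comparing support functions would give $\mathbf z+\mu\Delta\mathbb B\subseteq K_j$, although this ball meets $J_j$.

The removed volume is therefore at most $n\omega_n(\Delta'+\mu\Delta)(W/2+\Delta')^{n-1}$. By (4) and induction,

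$$\operatorname{vol}J_{j+1}\ge\omega_n(r+\mu\Delta)^n-n\omega_n\mu\Delta\, r^{n-1}\ge\omega_nr^n.$$

Thus every $J_j$ is nonempty. Compactness and a diagonal argument give an infinite sequence $\mathbf z_j\in J_j$ with $\|\mathbf z_{j+1}-\mathbf z_j\|\le\mu\Delta$. Let the independent agent visit $\mathbf z_j$ at time $t_0+j\Delta$.

This agent is not captured by time $t_0$, because $(1+\mu)t_0<a$. Capture between $\mathbf z_j$ and $\mathbf z_{j+1}$ would put $\mathbf z_{j+1}$ within $\Delta$ of $K_j$, which is excluded. The agent is never captured, a contradiction. ∎

Scale invariance now shows that a nearly optimal strategy cannot let the range grow appreciably beyond its initial value.

**Lemma 4.3.** If $W^*<2\mu$ and $\rho>a$, there is a capturing strategy with $W(\sigma)<2\mu$ whose range is at most $\rho$ on every active trajectory.

*Proof.* By Lemma 4.2, $W^*>0$. We may therefore choose a capturing strategy with $W(\sigma)<\min\{2\mu,\rho W^*/a\}$.

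Suppose that a trajectory is active at time $t$ with range $d$. Fix its control on $[0,t)$. The responses of $\sigma$ to all continuations form a capturing strategy for initial range $d$, with spread at most $W(\sigma)$. Apply a rigid motion, and multiply lengths and times by $a/d$. The result is a capturing strategy for (1). Hence $W^*\le(a/d)W(\sigma)$, so $d<\rho$. ∎

It remains to show that a spread below $2\mu$ forces a large range. The following lemma will supply that range.

**Lemma 4.4.** Let $\sigma$ be capturing, and let $\eta>0$. Suppose that two trajectories are not captured before time $t$, and that their independent agents are at least $W(\sigma)+\eta$ apart at all times from $t$ onward. Then one of them has range at least $\eta$ while active.

*Proof.* At the earlier capture time, the two dependent agents are within $W(\sigma)$ of each other. One coincides with its independent agent. The other is therefore at least $\eta$ from its own. ∎

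### 4.3 Optimality of Constant Bearing Pursuit

The idea is that a strategy with spread below $2\mu$ cannot act on opposite sides of $\mathcal A$ at once. A capture on one side gives a trajectory on the other side a head start. Capturing that trajectory gives another one a much larger head start. An arbitrarily small saving in spread is thereby amplified to a delay of fixed size.

Throughout this subsection, $\mu\ge3/4$, and time is measured by $s=t-t_*$. For $0\le\tau\le0.4$ and a unit vector $\mathbf w\perp\mathbf e_1$, set

$$\zeta(\tau)=t_*\tau+\tau^2/2,\qquad \mathbf q(\mathbf w,\tau)=(1+\zeta(\tau))\,\mathbf e_1+\sqrt{\mu^2-\zeta(\tau)^2}\;\mathbf w.$$

Here $\zeta(\tau)<0.65<\mu$. The point $\mathbf q(\mathbf w,\tau)$ lies on $\partial\mathcal A$ and has norm $t_*+\tau$.

Fix an angle $\beta\in[0,\pi/2)$. The *runner* $(\mathbf w,\tau)$ is the independent agent that moves straight to $\mathbf q(\mathbf w,\tau)$ and then keeps the velocity $\mu(\cos\beta\,\mathbf w-\sin\beta\,\mathbf e_1)$. By Lemma 3.2, it turns at $s=\tau$ and is not captured earlier.

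For $\tau\le0.17$ and $s\ge\tau$, the position of the runner satisfies

$$\mathbf w\cdot\mathbf x_I\ge\mu+(s-\tau)\mu\cos\beta-\tfrac54\tau^2. \tag{5}$$

Indeed, $t_*\ge5/4$ gives $\zeta\le1.068\,t_*\tau$, and $t_*^2/\mu\le25/12$ then gives $\zeta^2\le2.4\mu\tau^2$. Since $\frac{25}{16}\tau^2\le0.1\mu$, it follows that $(\mu-\frac54\tau^2)^2\le\mu^2-\zeta^2$.

Two sets of parameters are used. In both, $H=0.42$ and $\theta=\kappa/g$.

| Case | Speed ratio | $\cos\beta$ | $\nu$ | $\kappa$ | $g$ | $\theta$ |
|---|---|---|---|---|---|---|
| Planar | $\mu\ge9/10$ | $24/25$ | $0.864$ | $1/6$ | $10$ | $1/60$ |
| Spatial | $\mu\ge3/4$ | $1$ | $0.75$ | $2/5$ | $5$ | $2/25$ |

Each row satisfies $\nu\le\mu\cos\beta$ and $\kappa H\le0.17$, as well as

$$\nu(1-\theta)-\tfrac54(\theta^2+\kappa^2)H\ge1-\kappa, \tag{6}$$

$$1-\kappa+\nu(g-\kappa)\ge g-1. \tag{7}$$

The left sides of (6) are $0.8348\ldots$ and $0.60264$. Those of (7) are $9.329\ldots$ and $4.05$.

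**Lemma 4.5.** Use either row of the table, and let $\sigma$ be capturing with $W(\sigma)<2\mu$. For every unit vector $\mathbf w\perp\mathbf e_1$, there is a runner $(\mathbf w,\tau)$ or $(-\mathbf w,\tau)$, with $0\le\tau\le\kappa H$, such that

1. it is still active at $s=\max\{H,\tau/\theta\}$, and
2. at some instant while it is active, its range is at least $(1+\nu)(1-\kappa)\tau/\kappa$.

*Proof.* Call a runner *long* if its capture time $s$ satisfies $s>\tau/\theta$. The runners $(\mathbf w,0)$ and $(-\mathbf w,0)$ are $2\mu$ apart at $s=0$, so they cannot both be captured then. One of them is therefore long, and it satisfies part 2 trivially.

Suppose that a long runner $(\mathbf w',\tau)$, where $\mathbf w'=\pm\mathbf w$, is captured at a point $\mathbf p$ at a time $s\le H$. Consider the new runner $(-\mathbf w',\kappa s)$. Apply (5) to both runners, and use $\tau\le\theta s$ and (6). At each time $s'\ge\kappa s$, the distance from the new runner to $\mathbf p$ is at least

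$$2\mu+\nu(1-\theta)s+\nu(s'-\kappa s)-\tfrac54(\theta^2+\kappa^2)s^2\ \ge\ 2\mu+(1-\kappa)s+\nu(s'-\kappa s).$$

If the new runner has not been captured before $s'$, Lemma 3.1 places its dependent agent at distance less than $2\mu+|s'-s|$ from $\mathbf p$. Its range is then strictly greater than

$$\phi(s')=(1-\kappa)s+\nu(s'-\kappa s)-|s'-s|.$$

The function $\phi$ is concave, $\phi(\kappa s)=0$, and $\phi(gs)\ge0$ by (7). Hence the new runner is not captured during $[\kappa s,gs]$. Its capture time exceeds $gs=\kappa s/\theta$, so it is long. It also satisfies part 2, since $\phi(s)=(1+\nu)(1-\kappa)s$.

Each repetition multiplies a positive capture time by more than $g>1$. After finitely many repetitions, we obtain a long runner that is captured after $H$. Its turning time is at most $\kappa H$, and it has both properties. ∎

**Theorem 4.6.** Suppose that $n=2$ and $\mu\ge9/10$, or that $n\ge3$ and $\mu\ge3/4$. Then every capturing strategy has spread at least $2R$. Consequently,

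$$W^*=W(\sigma_{\rm CB})=2R.$$

*Proof.* Suppose that $W^*<2\mu$.

*The case $n=2$.* Here $a\le0.19$. By Lemma 4.3, take a capturing strategy with $W(\sigma)<2\mu$ and range at most $0.195$ on active trajectories. Use the planar parameters. Lemma 4.5 gives a runner, which we label $(-\mathbf w,\tau)$, that is active at $s=0.4$. Part 2 of that lemma gives $9.32\,\tau\le0.195$, so $\tau<0.021$.

Compare this runner with $(\mathbf w,0.4)$. At $s=0.4$, the displacement from the former to the latter is $X\mathbf e_1+Y\mathbf w$. Since $\sin\beta=0.28$ and $t_*>1.345$,

$$X=(0.4-\tau)\,(t_*+0.2+\tau/2+0.28\mu)\ge0.379\times1.797>0.68.$$

To estimate $Y$, put $\ell(\mu)=\sqrt{\mu^2-\zeta^2}$, where $\zeta=\zeta(0.4)=0.4t_*+0.08$. Direct evaluation gives $\ell(0.9)>0.654$. Since $\zeta/t_*\le1/2$,

$$\ell\,\ell'=\mu(1-0.4\,\zeta/t_*)\ge0.8\mu\ge0.8\ell.$$

Thus $\ell(\mu)\ge0.654+0.8(\mu-0.9)$. By (5),

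$$Y\ge\ell(\mu)+\mu+0.379\times0.96\,\mu-\tfrac54(0.021)^2\ge1.88+2.16(\mu-0.9).$$

As $12^2+35^2=37^2$, the distance between the runners is at least

$$\frac{12X+35Y}{37}\ge1.998+2(\mu-0.9)=2\mu+0.198.$$

After $s=0.4$, the component $X$ is constant and $Y$ increases. Lemma 4.4 gives an active trajectory with range at least $0.198$, a contradiction.

*The case $n\ge3$.* Here $a\le0.4375$. Take a capturing strategy with $W(\sigma)<2\mu$ and range at most $0.44$ on active trajectories. Use the spatial parameters.

Let $G$ be the set of unit vectors $\mathbf w\perp\mathbf e_1$ for which some runner $(\mathbf w,\tau)$ with $\tau\le\kappa H$ satisfies part 1 of Lemma 4.5. The sets $G$ and $-G$ are nonempty and cover the unit sphere of $\mathbf e_1^\perp$. This sphere is connected because $n\ge3$, so their closures meet. Hence there are $\mathbf w_1,\mathbf w_2\in G$ with $\mathbf w_1\cdot\mathbf w_2\le-0.9999$.

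Label the corresponding runners so that $\tau_1\le\tau_2\le0.168$. Both are active at $s_0=\max\{0.42,\,12.5\tau_1\}$. For $s\ge s_0$, their components orthogonal to $\mathbf e_1$ are $r_1\mathbf w_1$ and $r_2\mathbf w_2$, with $r_1,r_2\ge0$. By (5),

$$r_1+r_2-2\mu\ge\big(1.5s_0-0.75\tau_1-1.25\tau_1^2\big)-\big(0.75\tau_2+1.25\tau_2^2\big).$$

As a function of $\tau_1$, the first bracket decreases on $[0,0.0336]$ and increases on $[0.0336,0.168]$. Its minimum exceeds $0.6033$. The second bracket is at most $0.1613$. Thus $r_1+r_2\ge2\mu+0.442$.

Projection onto $\mathbf w_1$ shows that, for all $s\ge s_0$, the distance between the runners is at least

$$0.9999\,(r_1+r_2)>2\mu+0.441.$$

Lemma 4.4 gives an active trajectory with range at least $0.441$, a contradiction. ∎

**Corollary 4.7.** Under the assumptions of Theorem 4.6, every capturing strategy and every forecast $\boldsymbol\gamma:[0,\infty)\to\mathbb R^n$ satisfy

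$$\sup_{t\ge0}\ \sup_{\mathbf p\in\mathcal D_\sigma(t)}\|\mathbf p-\boldsymbol\gamma(t)\|\ge R.$$

Constant bearing pursuit attains equality with $\boldsymbol\gamma(t)=\xi(t)\mathbf e_1$ on $[0,t_c]$.

*Proof.* The left side is at least $W(\sigma)/2$. The equality case follows from Lemma 3.3. ∎

## 5 Strategies with Smaller Dependent Reachable Sets

Both strategies in this section use a clock and remember their current phase. They obey the constant-speed dynamics (1) and capture within a bounded time.

### 5.1 Deferred Capture in the Plane

Let $n=2$ and $\mu\le4/5$. Under constant bearing pursuit, the diameter $2\mu$ occurs only at time $t_*$, between the points $(1,\pm\mu)$. The idea is to abandon the captures that are about to occur near one of these points. The dependent agent retreats toward the center of $\mathcal A$ and then starts a new pursuit. Put

$$m=0.1+0.9\mu,\qquad \lambda=(1-m)\mu,\qquad \mathbf b=(1,-\mu),\qquad \mathbf p_0=\mathbf b+\lambda\mathbf e_2=(1,-m\mu).$$

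The first lemma will keep the new pursuits close enough to the original ones. The second will keep the new pursuits close enough to one another.

**Lemma 5.1.** Every $\mathbf q\in\partial\mathcal A$ satisfies $\|\mathbf q\|+\|\mathbf q-\mathbf p_0\|<t_*+\lambda+2\mu$.

*Proof.* Write $\mathbf q=\mathbf e_1+\mu\mathbf w$ with $\|\mathbf w\|=1$, and let $\Gamma=1+m^2+2\sqrt{1+m^2}$. Two applications of the Cauchy–Schwarz inequality give

$$\big(\|\mathbf q\|+\|\mathbf q-\mathbf p_0\|\big)^2\le(1+\mu)\big(\|\mathbf q\|^2+\mu\|\mathbf w+m\mathbf e_2\|^2\big)\le(1+\mu)(t_*^2+\Gamma\mu).$$

Since $\lambda+2\mu=(3-m)\mu$, it suffices to prove that

$$2(3-m)t_*+(3-m)^2\mu-(1+\mu^2)-(1+\mu)\Gamma>0. \tag{8}$$

We have $t_*\ge0.8+0.6\mu$. Also, $2\sqrt{1+m^2}\le1.3+(1+m^2)/1.3$ gives $\Gamma\le3.09+0.32\mu+1.44\mu^2$. The left side of (8) is therefore at least

$$0.55+7.04\mu-9.06\mu^2-0.63\mu^3.$$

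This polynomial is concave on $[0,4/5]$. Its values at the endpoints are $0.55$ and $0.06104$, so it is positive. ∎

**Lemma 5.2.** There is a disk of radius $0.98\mu$ that contains $\mathbf p_0$ and every Apollonius disk with $\mathbf x_D=\mathbf p_0$ and $\|\mathbf x_I-\mathbf b\|\le\mu\lambda$.

*Proof.* Let $k=1+\mu^2/2$, and take the center $\mathbf o=\mathbf p_0-(\lambda k/a)\mathbf e_2$. Since $\lambda/a=0.9\mu/(1+\mu)$, we have $\|\mathbf p_0-\mathbf o\|\le0.9\mu$.

Write $\mathbf x_I=\mathbf p_0+\lambda\mathbf z$, so that $\|\mathbf z+\mathbf e_2\|\le\mu$. By (3), the Apollonius disk lies within distance $(\lambda/a)(\|\mathbf z+k\mathbf e_2\|+\mu\|\mathbf z\|)$ of $\mathbf o$. By Cauchy–Schwarz,

$$\begin{aligned}\big(\|\mathbf z+k\mathbf e_2\|+\mu\|\mathbf z\|\big)^2&\le3\big(\|\mathbf z+k\mathbf e_2\|^2+(k-1)\|\mathbf z\|^2\big)\\&=3k\big(\|\mathbf z+\mathbf e_2\|^2+k-1\big)\le\tfrac94\mu^2(2+\mu^2).\end{aligned}$$

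That distance is thus at most $\mu\cdot1.35\,\mu\sqrt{2+\mu^2}/(1+\mu)$. The factor multiplying the first $\mu$ is increasing, and it is below $0.98$ at $\mu=4/5$. ∎

**Theorem 5.3.** If $n=2$ and $\mu\le4/5$, there is a capturing strategy with spread strictly less than $2R$.

*Proof.* Take a small $\varepsilon>0$ with $t_\varepsilon=t_*-\varepsilon>t_2$. The dependent agent uses constant bearing pursuit until $t_\varepsilon$. If the trajectory is then active and $\|\mathbf x_D-\mathbf b\|\le3\varepsilon$, call it *deferred*. In that case, the dependent agent moves with velocity $\mathbf e_2$ for time $\lambda$, and then uses constant bearing pursuit along the new LOS. Every other trajectory is *regular* and continues the original pursuit. This defines a capturing strategy.

By Lemma 3.3, the diameter of the DRS is bounded away from $2\mu$ on $[0,t_\varepsilon]$. For later times, four kinds of pairs are considered. In each case, the distance is bounded by a constant below $2\mu$ once $\varepsilon$ is fixed and sufficiently small.

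*Two regular trajectories.* For $t\ge t_*+\varepsilon$, the claim follows from Lemma 3.3. For $t_\varepsilon<t\le t_*+\varepsilon$, both positions lie in $\mathcal S(t)$ at distance at least $\varepsilon$ from $\mathbf b$. Two points of $\mathcal S(t)$ can be $2\mu$ apart only if $t=t_*$ and the points are $(1,\pm\mu)$. One of these is $\mathbf b$, so compactness gives the claim.

*At least one deferred trajectory, for $t_\varepsilon\le t\le t_\varepsilon+\lambda$.* Two deferred positions are at most $6\varepsilon$ apart. A deferred position has the form $\mathbf p+(t-t_\varepsilon)\mathbf e_2$, where $\mathbf p\in\mathcal S(t_\varepsilon)\subseteq\mathcal A$ and $\|\mathbf p-\mathbf b\|\le3\varepsilon$. Since $\mathbf p_0$ is interior to $\mathcal A$, so is $\mathbf p+\lambda\mathbf e_2$ for small $\varepsilon$.

By convexity, the deferred position is interior to $\mathcal A$ for $t>t_\varepsilon$. Its distance from any point of $\mathcal S(t)\subseteq\mathcal A$ is then less than $2\mu$. The same holds at $t=t_\varepsilon$, because $h(t_\varepsilon)<\mu$. Compactness again gives the claim.

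*Two deferred trajectories, for $t\ge t_\varepsilon+\lambda$.* At time $t_\varepsilon$, the two agents of a deferred trajectory have the same coordinate $y$, and

$$x_D\le x_I\le a+\sqrt{\mu^2t_\varepsilon^2-y^2}.$$

As $\varepsilon\to0$, both bounds tend to $1$ and $y\to-\mu$, uniformly over deferred trajectories. At time $t_\varepsilon+\lambda$, therefore,

$$\|\mathbf x_D-\mathbf p_0\|\le3\varepsilon,\qquad \|\mathbf x_I-\mathbf b\|\le\mu\lambda+o(1).$$

Apply Lemma 3.3, rescaled, to the new pursuit. The dependent agent stays in the convex hull of its new starting point and the new Apollonius disk. By Lemma 5.2 and the continuity of (3), all deferred positions lie in one disk of radius $0.98\mu+o(1)$.

*A deferred position $\mathbf p$ and a regular position $\mathbf p'$, for $t_\varepsilon+\lambda\le t\le t_c$.* The speed bound gives

$$\|\mathbf p-\mathbf p_0\|\le t-t_*-\lambda+4\varepsilon.$$

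Let $\mathbf q=(\xi(t),h(t))$. This point lies on $\partial\mathcal A$ and has norm $t$. The point $\mathbf p'=(x',y')\in\mathcal S(t)$ satisfies $\|\mathbf p'\|\le t$, $x'\ge\xi(t)$ and $y'\le h(t)$. Hence

$$\|\mathbf p'-\mathbf p_0\|^2=\|\mathbf p'\|^2-2x'+2m\mu y'+\|\mathbf p_0\|^2\le\|\mathbf q-\mathbf p_0\|^2.$$

It follows that

$$\|\mathbf p-\mathbf p'\|\le\max_{\mathbf q\in\partial\mathcal A}\big(\|\mathbf q\|+\|\mathbf q-\mathbf p_0\|\big)-t_*-\lambda+4\varepsilon.$$

By Lemma 5.1, this is below $2\mu$ for small $\varepsilon$. ∎

The theorem includes the speed ratio $\mu=1/2$ used in the DRS simulations of [1]. It establishes a strict improvement but does not quantify it. The next result shows that the improvement can be large when $\mu$ is small.

### 5.2 The Order of the Optimal Spread

The following strategy sweeps along a fixed path, in the spirit of [5, 6], and pursues only once the independent agent is near. A sweep followed by pursuit also appears in [9], in a game with limited sensing.

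**Theorem 5.4.** For each $n\ge2$, there is a constant $C_n$ such that, for all $0<\mu<1$,

$$\frac1{19}\,\mu^{1/(n-1)}\le\frac{W^*}{2R}\le C_n\,\mu^{1/(n-1)}.$$

*Proof.* For $\mu\ge9/10$, the lower bound follows from Theorem 4.6. For $\mu\le9/10$, Lemma 4.2 and $n/(n-1)\le2$ give

$$\frac{W^*}{2R}\ge\frac{1-\mu}{1+\mu}\,\mu^{1/(n-1)}\ge\frac1{19}\,\mu^{1/(n-1)}.$$

For $\mu\ge1/8$, constant bearing pursuit gives the upper bound with any $C_n\ge8$. Let $\mu<1/8$, and set $L=2\mu a$ and $\delta=\mu^{1/(n-1)}L$.

In $\mathbf e_1^\perp$, choose a closed polygonal path through the origin that passes within $\delta$ of every point of norm at most $L$. Walking around a spanning tree of a cubical grid gives such a path with length

$$0<\Lambda\le c_n\delta\,(L/\delta)^{n-1}=c_n\delta/\mu,$$

where $c_n$ depends only on $n$.

Define a unit-speed path $\boldsymbol\gamma$ from the origin as follows. It moves along $\mathbf e_1$ until time $a-L$. Afterward, its first coordinate increases at rate $4\mu$. Meanwhile, its orthogonal component repeatedly traverses the polygonal path at speed $\sqrt{1-16\mu^2}>1/2$.

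At time $a-L$, the first coordinate of the independent agent exceeds that of $\boldsymbol\gamma$ by an amount in $[\mu a,3\mu a]$. This difference decreases at a rate of at least $3\mu$, so it vanishes at some time $t_0\le2a$. The orthogonal component of $\mathbf x_I(t_0)$ has norm at most $L$. Within a further time $2\Lambda$, the orthogonal component of $\boldsymbol\gamma$ passes within $\delta$ of that point. At that moment,

$$\|\boldsymbol\gamma-\mathbf x_I\|\le\delta+(4\mu+\mu)\,2\Lambda\le(1+10c_n)\delta=:r.$$

Let the dependent agent follow $\boldsymbol\gamma$ until the range is first at most $r$, and then use constant bearing pursuit. Capture follows within time $r/(1-\mu)$. Up to capture, the dependent agent is therefore within $2r/(1-\mu)$ of $\boldsymbol\gamma(t)$. Its spread is at most $4r/(1-\mu)$. Since $\delta\le2R\,\mu^{1/(n-1)}$, the upper bound follows. ∎

## 6 Conclusion

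This paper examined how far the dependent reachable set of a faster pursuer can be reduced by changing its strategy while still guaranteeing capture. Constant bearing pursuit has the smallest possible peak diameter for $\mu\ge9/10$ in the plane, and for $\mu\ge3/4$ in higher dimensions. In the plane, it can be improved for every $\mu\le4/5$. The difference between dimensions comes from the directions orthogonal to the LOS. In the plane there are only two, and they can be served one after the other. In space they form a connected set, which forces two delayed captures in nearly opposite directions. At every speed ratio, the best possible spread is of order $\mu^{1/(n-1)}$ times the constant bearing value, and any improvement requires a discontinuous capture time.

Three questions are not settled here. The first is the exact set of speed ratios for which constant bearing pursuit is optimal; in the plane, only $4/5<\mu<9/10$ is undecided. The second is the value of $W^*$ when it is below $2R$. The third is whether the improvements can be realized by memoryless feedback laws of the form used in [1].
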